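# Which Graphs Give Linear Bounds in Discrete Data With Measurement Error?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharp bounds on the distribution of a mismeasured discrete variable can be computed by linear programming when the assumed graph constrains the conditional law $P(\mathbf X\mid\mathbf A)$, given instruments $\mathbf A$, only linearly. Finkelstein, Adams, Saria and Shpitser showed that this holds when one confounder is a parent of all of $\mathbf X$, and left the complete class of such graphs open. We give a necessary and sufficient condition for any number of confounders. The graph splits into ordered stages. Each stage must pass either an explicit graphical test or a saturation test in which no instruments appear. The whole criterion is graphical and runs in polynomial time if no three variables have the same instrument parents, or if each district has at most two confounders. The result extends to a class of confounded instruments and to single-world counterfactuals.

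## 1 Introduction

When a variable is recorded with error, credible assumptions rarely identify its distribution, but they often bound it. Finkelstein et al. [1] compute such bounds by writing the data, the error assumptions and a latent variable graph as a linear program (LP). Their main result, which builds on [2] and [3], shows that the graph contributes only linear constraints if a single confounder covers every variable other than the instruments. For other graphs they add such a confounder and obtain outer bounds.

This leaves an analyst unable to tell whether adding the confounder has discarded information. The authors of [1] state that the complete set of graphs with linear constraints is unknown. Later linearity results concern fully observed variables and allow one [5, 6] or two [7] confounders per district.

In this work we determine when adding the confounder loses nothing. Our main result, Theorem 1 in Section 3, has the following consequences:

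1. The LP is sharp on a larger class of graphs, in which no confounder need cover all variables and a district may have arbitrarily many confounders.
2. Outside this class the model is not convex, so no change of parameters can express it as a linear image of a polytope.
3. Membership is decided by an explicit test, except within groups of three or more variables that have identical instrument parents.

For those groups we reduce the question exactly to whether a graph without instruments is *saturated*, meaning that it allows every distribution. Any criterion must contain this question, since it is the case $\mathbf A=\emptyset$. We answer it when districts have at most two confounders. We do not give a graphical test for saturation in general.

Section 2 states the problem, Section 3 gives the criterion, and Section 4 treats causal parameters. Proofs are in the appendices.

## 2 The measurement error problem and its LP relaxation

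Let $\mathcal G$ be a directed acyclic graph. Its **endogenous** variables have finite state spaces and are divided into observed **instruments** $\mathbf A$ and other variables $\mathbf X$. The set $\mathbf X$ may contain both unobserved true values and their proxies. The **exogenous** variables are independent unobserved roots with unrestricted state spaces. Until Section 3.4, no edge points into $\mathbf A$.

We write $Pa(v)$ for the endogenous parents of $v$. Each $v\in\mathbf X$ has a private exogenous parent. An exogenous variable with two or more children is a **confounder**. A subset of $\mathbf X$ is a **face** if its members have a common exogenous parent. **Districts** are the connected components of $\mathbf X$ under sharing a confounder.

A **response vector** $r=(r_v)_{v\in\mathbf X}$ gives each $v$ as a function of $Pa(v)$. It determines a solution $\mathbf x(r,\mathbf a)$ for each instrument value, and so a deterministic kernel $p_r(\mathbf x\mid\mathbf a)$. The **model** $\mathcal M(\mathcal G)$ consists of the kernels

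$$p(\mathbf x\mid\mathbf a)=P\big(\mathbf x(R,\mathbf a)=\mathbf x\big),$$

where each $R_v$ is a function of the exogenous parents of $v$. Following [4], the LP of [1] lets $R$ have an arbitrary law $\psi$. It therefore optimizes over the polytope

$$\mathcal L(\mathcal G)=\Big\{\sum_r\psi_r\,p_r:\ \psi\ge0,\ \sum_r\psi_r=1\Big\}.$$

Because $P(\mathbf A)$ is known, the observed data constraints are linear in $p$. So are bounds on error rates, assumptions on the direction of errors, and moments of an unobserved variable.

**Proposition 1.** *For fixed state spaces, the following are equivalent:*

1. *$\mathcal M(\mathcal G)$ is convex.*
2. *$\mathcal M(\mathcal G)=\mathcal L(\mathcal G)$.*
3. *Under every finite set of linear constraints on $p$, every linear target has the same range over $\mathcal M(\mathcal G)$ as over $\mathcal L(\mathcal G)$.*

We call $\mathcal G$ **linear** if these conditions hold for all finite state spaces.

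## 3 Graphical constraints

### 3.1 Ordering variables by their instruments

The **profile** of $v\in\mathbf X$ records how each instrument $a$ reaches it:

$$\rho_v(a)=\begin{cases}2&\text{if $a$ is a parent of $v$,}\\ 1&\text{if $a$ is an ancestor but not a parent of $v$,}\\ 0&\text{otherwise.}\end{cases}$$

We order profiles coordinatewise, and write $<$ for "at most and not equal". Two variables $v,w$, possibly the same, are **linked** if their profiles are incomparable or if $\rho_v(a)=\rho_w(a)=1$ for some $a$. A variable linked to no variable, itself included, is **plain**.

We partition $\mathbf X$ into **blocks** of two kinds. A **linked block** is a connected component of the non-plain variables under linking. A **level** is the set of all plain variables with a given profile.

**Proposition 2.** *The blocks can be numbered $B_1,\dots,B_m$ so that the following hold, where $I_i$ is the set of instruments that are ancestors of some member of $B_i$.*

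1. *If $i<j$, $v\in B_i$ and $w\in B_j$, then $\rho_v<\rho_w$ and $I_i\subseteq Pa(w)$.*
2. *If a member of $B_i$ has a parent in a later block, then $B_i$ is linked, and that parent is plain and lies in $B_{i+1}$.*

We now move such parents down into the block of their children. Define the **stages** $C_i$ and their tails $S_i$ by

$$C_i=\big(B_i\cup(Pa(B_i)\cap\mathbf X)\big)\setminus(C_1\cup\dots\cup C_{i-1}),\qquad S_i=C_i\cup\dots\cup C_m,$$

with $S_{m+1}=\emptyset$. The stages partition $\mathbf X$, though some may be empty. If $B_i$ is linked, then $B_i\subseteq C_i\subseteq B_i\cup B_{i+1}$. If $B_i$ is a level, then $C_i\subseteq B_i$.

### 3.2 Graphs that give linear constraints

For a level $B_i$, let $\mathcal H_i$ be the following graph without instruments. Its endogenous variables are $S_i$. It keeps the exogenous variables of $\mathcal G$ and the edges from $C_i$ to $S_i$, and it has one additional exogenous variable whose children are $S_{i+1}$. It is **saturated** if it allows every law on $S_i$, for all finite state spaces.

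**Theorem 1.** *$\mathcal G$ is linear if and only if both of the following hold.*

- **(G1)** *For every linked block $B_i$, the set $F_i=\{w\in S_i: C_i\not\subseteq Pa(w)\}$ is a face.*
- **(G2)** *For every level $B_i$, the graph $\mathcal H_i$ is saturated.*

*If (G1) fails, there are state spaces of size at most $4|\mathbf X|$ and two deterministic kernels such that no proper mixture of the two lies in $\mathcal M(\mathcal G)$.*

Note that $C_i\subseteq F_i$. Condition (G1) thus asks for one confounder of the whole stage, and every later variable must be a child either of that confounder or of every member of the stage. When (G1) fails, restricting $p$ to the segment between the two kernels gives a problem in which the LP reports $[0,1]$ and the identified set is $\{0,1\}$.

### 3.3 Checking the levels

Let $B_i$ be a level and let $T\subseteq C_i$. Call $v\in T$ a **leader** of $T$ if

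$$\{w\in T\cup S_{i+1}: v\notin Pa(w)\}$$

is a face. Call $C_i$ **peelable** if it can be emptied by repeatedly removing a leader of what remains. A leader of $T$ also leads every subset of $T$ that contains it, so a greedy search decides peelability.

**Proposition 3.** *If $C_i$ is peelable, then $\mathcal H_i$ is saturated. The converse holds if $|C_i|\le2$, and also if every member of $C_i$ lies in a district of $\mathcal G$ with at most two confounders.*

Profiles are computed by reachability, and faces are recognized by scanning the confounders. This gives the following.

**Corollary 1.** *Any graph that satisfies (G1) and has peelable level stages is linear. These conditions can be checked in polynomial time. They are also necessary if every level stage meets one of the two hypotheses in Proposition 3. In particular, they are necessary if no three members of $\mathbf X$ have the same instrument parents, or if every district has at most two confounders.*

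If one confounder covers $\mathbf X$, as in [1], then every set is a face and the conditions hold.

#### Application: A trial with three proxies

Let $A$ be a randomized treatment, $X$ an unobserved outcome and $Y_1$ a self-report, with $A\to X\to Y_1$. Two unblinded assessors read the self-report, so their ratings $Y_2,Y_3$ each have parents $A,X,Y_1$. A baseline covariate $W$ is a parent of $Y_1$ and $Y_3$. There are three confounders, with children $\{W,X,Y_2\}$, $\{X,Y_1\}$ and $\{Y_2,Y_3\}$. They lie in one district, so the graph is outside the classes of [1, 5, 6, 7].

The stages are $\{W\}$, $\{X,Y_1\}$ and $\{Y_2,Y_3\}$, and only the second comes from a linked block. The sets required to be faces are exactly the three listed above. The LP bounds on the average effect of $A$ on $X$ are therefore sharp under any error constraints that are linear in $p$.

Now suppose that one assessor does not read the self-report, so that $Y_1\to Y_2$ is deleted. Then $F_2=\{X,Y_1,Y_2\}$ is not a face, and the graph is not linear. ∎

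### 3.4 Graphs with confounded instruments

We now allow edges into $\mathbf A$, subject to two conditions. First, no member of $\mathbf X$ is a parent of an instrument. Second, if an exogenous $U$ has children in both $\mathbf A$ and $\mathbf X$, then its children in $\mathbf A$ have no other parent apart from private noise.

Form $\mathcal G^\circ$ as follows. For each such $U$, add edges from all its children in $\mathbf A$ to all its children in $\mathbf X$. Then delete every edge into $\mathbf A$.

**Proposition 4.** *For every strictly positive law $\pi$ of $\mathbf A$ allowed by $\mathcal G$, the conditional laws $P(\mathbf X\mid\mathbf A)$ that $\mathcal G$ allows together with $P(\mathbf A)=\pi$ form exactly $\mathcal M(\mathcal G^\circ)$.*

Theorem 1 therefore applies through $\mathcal G^\circ$. This covers the confounded instruments of [1] and the two-sided graphs of [5].

## 4 Causal parameters and constraints

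Effects of randomized instruments are already linear in $p$. Suppose instead that the treatments $\mathbf T$ lie in $\mathbf X$, with $\mathcal G$ as in Section 2. Let $\mathcal G[\mathbf T]$ be the single world intervention graph [16]: for each $T\in\mathbf T$, add an instrument $t$ and replace every edge $T\to v$ by $t\to v$.

The two graphs have the same response vectors and the same exogenous variables. The single-world laws $P(\mathbf X(\mathbf t)=\mathbf x\mid\mathbf A=\mathbf a)$ allowed by $\mathcal G$, which include the natural values of $\mathbf T$, therefore form $\mathcal M(\mathcal G[\mathbf T])$. The factual law consists of the entries with $\mathbf t=\mathbf x_{\mathbf T}$.

**Corollary 2.** *The LP gives the identified set for all state spaces, and for all targets and constraints linear in the single-world law, if and only if $\mathcal G[\mathbf T]$ satisfies (G1) and (G2).*

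Average treatment effects are targets of this kind. Under cross-world assumptions, such as individual monotonicity, the LP bounds remain valid, but we do not claim that they are sharp.

#### Application: An instrumental variable model with a mismeasured outcome

Take $Z\to T\to X\to Y$. After splitting $T$, the profiles over $(Z,t)$ are $(2,0)$ for $T$, $(0,2)$ for $X$ and $(0,1)$ for $Y$. These variables form one linked block. The split graph is thus linear exactly when one confounder covers all three, which is the assumption made in [1]. Three pairwise confounders do not suffice. ∎

## 5 Related work

The response function LP is due to Balke and Pearl [4]. General graphs lead to polynomial programs [8]. Sachs et al. [5] prove linearity for graphs with two sides, each covered by a confounder. Sachs et al. [6] derive all observable constraints, district by district, when each district has one confounder.

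The closest converse is due to Bellot [7]. For fully observed positive data and at most two confounders per district, he characterizes when a reduced LP is exact for a given counterfactual query. That reduction substitutes district factors identified from the data, which are generally unavailable when an endogenous variable is unobserved. We study the convexity of the whole model, as in [1], with no limit on the number of confounders. Neither theorem contains the other, since a graph that is not linear in our sense may still admit an exact LP for a particular query.

Peeling is a form of the sufficient condition of Henson, Lal and Pusey [9], which is studied for small graphs in [10, 11]. Proposition 4 uses the idea behind Proposition 5 of Evans [3]. The last configuration in Appendix C is the one that [7] calls two-sided blindness.

Our sufficiency proof adapts the sequential conditioning in Kuhn's theorem on perfect recall [12]. Yüksel and Saldi [13] study the related convexity question for teams with private or fully common randomness. Our necessity proof chains together equality cases of Pearl's instrumental inequality [14] and ends with a common-ancestor argument as in [15]. To our knowledge, the stage decomposition, that chain construction and Theorem 1 are new.

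## 6 Discussion

We have characterized when the LP relaxation of [1] equals the model. Wherever instruments distinguish the variables, linearity depends only on whether certain explicit sets have a common confounder. Two questions are not settled here. One is a graphical test for (G2) on large levels with many confounders. The other is the treatment of instruments that violate the conditions of Section 3.4.

## A Proofs of Propositions 1 and 2

**Proposition 1.** The model contains every $p_r$ and is contained in their convex hull, so 1 and 2 are equivalent. Clearly 2 implies 3. If $q\in\mathcal L\setminus\mathcal M$, constrain $p$ to the segment from some $p_r$ to $q$, and take a target that is injective on this segment. Its value at $q$ is attained over $\mathcal L$ but not over $\mathcal M$. ∎

Some constructions below give a variable a single state. This is only a convenience, because a kernel in $\mathcal L\setminus\mathcal M$ yields one on any larger state spaces. Treat each new instrument state as a copy of an old one, and leave new states of $\mathbf X$ unused. A realization of the extended kernel would restrict to a realization of the original.

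**Proposition 2.** Variables with equal profiles have the same links, so they lie in the same block. Variables in different blocks are unlinked, so their profiles are strictly comparable.

Let $w$ lie outside a linked block, and let $u,v$ be linked members of that block. Suppose $\rho_u<\rho_w<\rho_v$. Then $u$ and $v$ are comparable, so $\rho_u(a)=\rho_v(a)=1$ for some $a$. This forces $\rho_w(a)=1$ and links $w$ to the block, a contradiction. By connectivity, $w$ lies above the whole block or below it. The same is immediate for a level. Hence the blocks are totally ordered.

Let $v\in B_i$ and $w\in B_j$ with $i<j$, and suppose $\rho_v(a)\ge1$. Then $\rho_w(a)=2$, since otherwise both entries equal 1. This proves the first claim, and also shows $I_1\subseteq I_2\subseteq\cdots$.

Let $c$ be a parent of a member of $B_i$ and lie in a later block. Its instrument ancestors lie in $I_i$, and all of $I_i$ are its parents. So $\rho_c$ equals 2 on $I_i$ and 0 elsewhere. This profile has no entry 1, is at least every profile in $B_1,\dots,B_i$, and is at most every later profile. Thus $c$ is plain and lies in $B_{i+1}$. If $B_i$ were a level, its profile would equal $\rho_c$, which is impossible. ∎

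## B Proof of Theorem 1

Equalities between random variables or events are understood almost surely.

**Lemma 1.** *Let $0<P(E)<1$ and $F\subseteq\mathbf X$. If, for each $w\in F$, the event $E$ is determined by the exogenous parents of $w$, then $F$ is a face.*

*Proof.* Otherwise each exogenous variable fails to be a parent of some $w\in F$, so resampling it leaves $1_E$ unchanged. Resampling them one at a time shows that $1_E$ equals an independent copy of itself. This contradicts $0<P(E)<1$. ∎

For a level $B_i$, let $\mathcal H_i^-$ be $\mathcal H_i$ without its additional exogenous variable. Say that $C_i$ can be **broadcast** if every finite law on $C_i$ can be realized in $\mathcal H_i^-$ with each member of $S_{i+1}$ outputting the joint value of $C_i$.

**Lemma 2.** *$\mathcal H_i$ is saturated if and only if $C_i$ can be broadcast.*

*Proof.* Suppose $C_i$ can be broadcast, and fix a law on $S_i$. Broadcast its margin on $C_i$. Let the additional variable hold one conditional draw of $S_{i+1}$ for each value of $C_i$. Each member of $S_{i+1}$ outputs its coordinate of the relevant draw.

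Conversely, use saturation to realize the law in which all members of $S_{i+1}$ copy $C_i$. The additional variable is not an ancestor of $C_i$. Fixing it at almost any value therefore preserves both the law of $C_i$ and the copying. ∎

### B.1 Sufficiency

Let $p\in\mathcal L(\mathcal G)$ arise from $R^*\sim\psi$. Every instrument ancestor of a plain variable $c$ is a parent of $c$. We may therefore replace $R^*_c$ by the function $\mathbf a\mapsto x_c(R^*,\mathbf a)$ without changing any solution. After this replacement, Proposition 2 shows that the equations for $C_i$ involve only $I_i$ and $C_1,\dots,C_i$.

We realize the stages in order. Write $\mathbf x_{<i}$ for the values of the stages before $i$, and set $I_0=\emptyset$. The induction hypothesis is that these stages have kernel $p(\mathbf x_{<i}\mid\mathbf a)$, and that every member of $S_i$ can compute $\mathbf x_{<i}$ from its exogenous parents and its parents in $\mathbf A$ and the earlier stages.

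By Proposition 2, each member of $S_i$ can then compute the history $h=(\mathbf a_{I_{i-1}},\mathbf x_{<i})$. Let $D_h$ be the set of response vectors that produce $\mathbf x_{<i}$ at $\mathbf a$. This set depends on $\mathbf a$ only through $h$. For histories of positive probability,

$$p(\mathbf x_{C_i}\mid\mathbf x_{<i},\mathbf a)=\psi\big(\mathbf x_{C_i}(R^*,\mathbf a)=\mathbf x_{C_i}\ \big|\ D_h\big).\tag{1}$$

Choices at other histories are arbitrary.

*Linked stage.* By (G1), some exogenous $U$ is a parent of all of $F_i\supseteq C_i$. For each $h$, append to $U$ a fresh independent draw $R^h$ from $\psi(\cdot\mid D_h)$. Each $c\in C_i$ computes $h$ and applies $R^h_c$. This yields (1).

A member of $S_{i+1}\setminus F_i$ reads $C_i$ from its parents. A member of $S_{i+1}\cap F_i$ knows $h$, $R^h$ and $\mathbf a_{I_i}$, so it solves the equations for $C_i$ itself.

*Level stage.* Every member of $S_i$ has all of $I_i$ as parents. It therefore knows $(\mathbf a_{I_i},\mathbf x_{<i})$, which determines the law (1). For each value of this pair, append to the exogenous variables a fresh independent copy of a broadcast of that law, given by Lemma 2. The variables use the copy that matches the pair.

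In both cases the induction hypothesis holds for $i+1$. Hence $p\in\mathcal M(\mathcal G)$.

### B.2 Necessity of (G2)

Let $\mathcal G$ be linear, let $B_i$ be a level, and let $\mu$ be a law on $C_i$. Give a single state to every member of $I_i$ and of $\mathbf X\setminus S_i$. By Proposition 2, all non-constant parents of $C_i$ then lie in $C_i$. If $S_{i+1}$ is empty, realizing the kernel that is constantly $\mu$ finishes the proof.

Otherwise, each $w\in S_{i+1}$ has a profile strictly above that of $B_i$, so it descends from an instrument outside $I_i$. A path from that instrument cannot meet $B_1,\dots,B_i$. We can thus choose a parent $d(w)\in(\mathbf A\setminus I_i)\cup S_{i+1}$.

Let each instrument outside $I_i$ take a *label* in $S_{i+1}$. For a value $\mathbf z$ of $C_i$, define a response vector as follows. The stage $C_i$ outputs $\mathbf z$. Each $w\in S_{i+1}$ outputs the label of $d(w)$, together with $\mathbf z$ if that label is $w$ and a blank otherwise.

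Mix these vectors over $\mathbf z\sim\mu$. By linearity the mixture has a realization in $\mathcal G$. In it, the value $\mathbf Z$ of $C_i$ is the same random variable for all instrument values.

Set all labelled instruments to $w$. Then every other member of $S_{i+1}$ equals $(w,\text{blank})$, and $w$ reports $\mathbf Z$. Substituting these constants into $R_w$ gives a function of the exogenous parents of $w$ and its parents in $C_i$ that reports $\mathbf Z$. Doing this for each $w$ gives a broadcast of $\mu$, and Lemma 2 gives (G2).

### B.3 Necessity of (G1)

A *world* assigns a value to every endogenous variable. The *view* of $w$ in a world is the restriction of that world to $Pa(w)$. Two worlds *clash at* $w\in\mathbf X$ if $w$ has the same view but different values in them.

A *pair* $(x,y)$ consists of two distinct worlds that agree on $\mathbf A$. Two pairs, possibly the same, clash at $w$ if the first world of one clashes at $w$ with the second world of the other.

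**Lemma 3.** *Take a finite family of pairs that is connected by clashes. Suppose that all first worlds solve a response vector $r^0$ and all second worlds solve $r^1$. If $\theta p_{r^0}+(1-\theta)p_{r^1}\in\mathcal M(\mathcal G)$ for some $0<\theta<1$, then the variables at which clashes occur form a face.*

*Proof.* Fix a realization $R$. For a pair $e=(x,y)$, let $E_e$ be the event that $x$ solves $R$. It has probability $\theta$, and on its complement $y$ solves $R$.

Suppose $x$ clashes at $w$ with the second world $y'$ of a pair $e'$. No response vector is solved by both, so $E_e\subseteq E_{e'}$. The probabilities are equal, so $E_e=E_{e'}$. By connectivity, all these events equal a single event $E$.

At the common view, $R_w$ takes the value $x_w$ on $E$ and the value $y'_w\ne x_w$ off $E$. So $E$ is determined by the exogenous parents of $w$. Lemma 1 completes the proof. ∎

Fix a linked block $B_i$. We construct such a family with a clash at every member of $F_i$.

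**Patterns.** The value of an instrument will be a symbol. The value of a member of $\mathbf X$ will be a symbol together with a flag that is on or off. A *pattern* assigns symbols only, and a *symbol view* is a view with the flags omitted.

We grow a list of patterns from a single initial one. Let $K$ consist of an instrument $a$, either alone or together with all its descendants. To *refresh* a pattern on $K$ is to copy it and give each member of $K$ a symbol not used before. A variable is *touched* if it has a parent in $K$.

A touched variable receives a symbol view that has not appeared before. An untouched member of $\mathbf X$ is not in $K$, so it keeps both its symbol view and its symbol. Across the list, the symbol of each $v\in\mathbf X$ is therefore a function $g_v$ of its symbol view.

We may *mark* a symbol view of a variable, but only when it first appears. Let $Q(z)$ be the set of variables whose symbol view in the pattern $z$ is marked. In a refresh, untouched variables keep their membership in $Q$, and we choose it freely for touched variables.

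On the listed symbol views, let $r^0_v$ and $r^1_v$ ignore the parents' flags and output the symbol given by $g_v$. Under $r^0$ the flag is off. Under $r^1$ it is on exactly at marked views. Each pattern $z$ with $Q(z)\neq\emptyset$ then gives a pair $(z^0,z^1)$, where $z^0$ has no flags and $z^1$ is flagged on $Q(z)$. We include all these pairs in the family.

We also add some extra pairs. In each, $*$ denotes a symbol used in that pair only, so $r^0$ and $r^1$ can be defined freely on views that contain it. We write $x[a\leftarrow *]$ for $x$ with the symbol of $a$ replaced by $*$.

**Step 1: members of $B_i$.** Mark the initial pattern at a single member of $B_i$. Suppose that $Q(z)=\{v\}$ and that $u\ne v$ is linked to $v$. We produce a pattern with $Q=\{u\}$ whose pair is connected to $(z^0,z^1)$.

*Case (a): $\rho_u$ and $\rho_v$ are incomparable.* If $\rho_u(a)>\rho_v(a)$, some refresh touches $u$ but not $v$. When $\rho_u(a)=2$, use $a$ alone. Otherwise $\rho_v(a)=0$, and we use $a$ with its descendants.

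Refresh $z$ in this way to obtain $z'$ with $Q(z')=\{u,v\}$. Then refresh $z'$ so as to touch $v$ but not $u$, obtaining $z''$ with $Q(z'')=\{u\}$. The world $(z')^0$ clashes with $z^1$ at $v$ and with $(z'')^1$ at $u$.

*Case (b): $\rho_u(a)=\rho_v(a)=1$.* Refresh $z$ on $a$ and its descendants. This touches both $u$ and $v$, so we can obtain $z'$ with $Q(z')=\{u\}$. Add the extra pair

$$x=z^0[a\leftarrow *],\qquad y=(z')^1[a\leftarrow *].$$

These worlds agree on $\mathbf A$. Children of $a$ have views containing $*$, and all other views are unchanged. So $x$ can be made to solve $r^0$, and $y$ to solve $r^1$. Neither $u$ nor $v$ is a child of $a$. Hence $x$ clashes with $z^1$ at $v$, and $(z')^0$ clashes with $y$ at $u$.

Following a spanning tree of $B_i$, we obtain for each $v\in B_i$ a pattern with $Q=\{v\}$. Its pair clashes with itself at $v$.

**Step 2: members of $F_i\setminus B_i$.** Let $w$ be such a variable, and choose $c\in C_i\setminus Pa(w)$, where $c=w$ is allowed. If $c\in B_i$, put $v=c$. Otherwise let $v\in B_i$ be a child of $c$.

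Since $v$ is linked to a member of $B_i$, some $a\in I_i$ is not a parent of $v$. By Proposition 2, $a$ is a parent of $w$, and also of $c$ when $c\notin B_i$. Take $z$ with $Q(z)=\{v\}$ and put $x=z^0[a\leftarrow *]$. Then $x$ clashes with $z^1$ at $v$. Define $y$ as follows.

- If $c=v$, let $y$ be $x$ with flags at $v$ and $w$. The flag at $v$ is the one that $r^1$ prescribes. The flag at $w$ may be imposed because the view of $w$ contains $*$.
- If $c\ne v$, let $y$ be $x[c\leftarrow *]$ with a flag at $w$ only. The children of $a$ or of $c$, which include $c$, $v$ and $w$, have views containing $*$. Every other variable has its unmarked symbol view from $z$.

In both cases $x$ can be made to solve $r^0$, and $y$ to solve $r^1$. The two worlds differ at $w$, and they differ nowhere outside $\{c,w\}$. Since $c\notin Pa(w)$, the pair $(x,y)$ clashes with itself at $w$.

**Conclusion.** The family is connected and has a clash at every member of $F_i$. Each member after the first costs at most two new symbols per variable, so $4|\mathbf X|$ states suffice. Extend $r^0$ and $r^1$ arbitrarily to all remaining views. If $F_i$ is not a face, Lemma 3 excludes every proper mixture of $p_{r^0}$ and $p_{r^1}$ from the model. This proves the necessity of (G1) and the last assertion of the theorem. ∎

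## C Proof of Proposition 3

Suppose $v_1,\dots,v_k$ is a peeling order, and fix a law on $C_i$. Assume inductively that $v_j,\dots,v_k$ and the members of $S_{i+1}$ can compute $v_1,\dots,v_{j-1}$. Among these variables, the non-children of $v_j$, including $v_j$ itself, share an exogenous parent. Let it hold a fresh conditional draw of $v_j$ for each earlier history. The non-children read the relevant draw, and the children read $v_j$ directly. This gives a broadcast, so Lemma 2 applies.

For the converse, suppose that $C_i$ can be broadcast but some nonempty $T\subseteq C_i$ has no leader. Giving a single state to $C_i\setminus T$ shows that $T$ can be broadcast to $S_{i+1}$. We work in $\mathcal H_i^-$ restricted to $T\cup S_{i+1}$, and call the members of $S_{i+1}$ *listeners*. Listeners have no children in this graph.

**One variable.** If $T=\{v\}$, broadcast a fair bit. Every non-child of $v$ computes it from exogenous parents alone. By Lemma 1, $v$ is a leader, a contradiction.

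**Two variables.** Let $T=\{s,t\}$ with $t\notin Pa(s)$. Broadcast the uniform law on $(s,t)\in\{00,10,01\}$. Divide the exogenous variables into three groups:

- $\mathbf U_1$ contains the non-parents of $s$.
- $\mathbf U_2$ is empty if $s\to t$. Otherwise it contains the parents of $s$ that are not parents of $t$.
- $\mathbf U_3$ contains the rest.

Let $U\in\mathbf U_3$. Since $s$ is not a leader, some listener is a child of neither $U$ nor $s$. Resampling $U$ therefore cannot move the outcome between $00$ and $10$. Since $t$ is not a leader, either $t$ is not a child of $U$, or some listener is a child of neither $U$ nor $t$. So resampling $U$ cannot move the outcome between $00$ and $01$ either. Hence $E=\{s=t=0\}$ is determined by $(\mathbf U_1,\mathbf U_2)$.

Let $t_0$ be the response of $t$ when $s=0$. Then

$$1_E=1\{s(\mathbf U_2,\mathbf U_3)=0\}\cdot1\{t_0(\mathbf U_1,\mathbf U_3)=0\}.$$

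For almost every value of $\mathbf U_3$, this writes the same set $E$ as a rectangle. A rectangle of positive probability determines its sides up to null sets. So $s$ is a function of $\mathbf U_2$, and $t_0$ is a function of $\mathbf U_1$. If $s\to t$, then $s$ is constant. Otherwise $t=t_0$ is independent of $s$. Both conclusions contradict the chosen law.

**Districts with at most two confounders.** We use the following fact.

> (P) If $v\in T$ and another variable $w$ are non-adjacent, then they share a confounder.

To see this, let $v$ and $w$ equal the same fair bit, keep the rest of $T$ constant, and apply Lemma 1.

Take a topological order with the listeners last, and let $z$ be its first member. By (P), every other non-child of $z$ shares a confounder with $z$. Since $z$ is not a leader, it has two confounders $U$ and $U'$. It also has non-children $s$ and $t$ such that $U$ is the only confounder of $s$ and $U'$ is the only confounder of $t$. In particular, $R_s$ and $R_t$ are independent.

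Let $v$ be the first variable in the order that is not a child of both $U$ and $U'$. There are three cases.

*The variable $v$ is a listener.* Then $s$ and $t$ are listeners too. Make $z$ a fair bit and the rest of $T$ constant. Both $s$ and $t$ compute $z$ from their exogenous parents alone, which contradicts their independence.

*The variable $v$ lies in $T$ and is a child of one of the two confounders, say $U$.* Then $U$ is its only confounder. Every non-child of $U$ comes after $v$ and shares no confounder with $v$. By (P), it is a child of $v$. So $v$ is a leader, a contradiction.

*The variable $v$ lies in $T$ and outside the district of $z$.* Then $v$ precedes $s$ and $t$, and $R_v$ is independent of $(R_z,R_s,R_t)$. Realize the law in which $z$ and $v$ are independent fair bits, $s=z(1-v)$, $t=zv$, and the rest of $T$ is constant. If $s$ or $t$ is a listener, it outputs this function of the broadcast value.

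Let $g$ be the response of $s$ at $v=0,\ t=0$, and let $g'$ be the response of $t$ at $v=1,\ s=0$. Neither takes $z$ as an argument, so $g$ is a function of $R_s$ and $g'$ is a function of $R_t$. We have $g=z$ on $\{v=0\}$ and $g'=z$ on $\{v=1\}$.

The only possible non-constant parent of $v$ is $z$, and $R_v$ is independent of $(z,g,g')$. So, given $(z,g,g')$, each value of $v$ has probability $1/2$. It follows that $g=z=g'$ almost surely, which contradicts the independence of $R_s$ and $R_t$. ∎

## D Proof of Proposition 4

Let $U_1,\dots,U_k$ be the exogenous variables with children in both $\mathbf A$ and $\mathbf X$. Let $\mathbf A_j$ be the instrument children of $U_j$. These sets are disjoint, and $U_j$ affects the other instruments only through $\mathbf A_j$.

Given $\mathbf A=\mathbf a$, the exogenous parents of $\mathbf X$ therefore remain independent. The law of $U_j$ becomes $P(U_j\mid\mathbf A_j=\mathbf a_j)$, and the other laws do not change. Replace $U_j$ by a table holding one independent draw from each of these conditional laws. In $\mathcal G^\circ$, its children read $\mathbf a_j$ and use the matching entry. So $P(\mathbf X\mid\mathbf A)\in\mathcal M(\mathcal G^\circ)$.

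Conversely, take a realization in $\mathcal G^\circ$, and a mechanism in $\mathcal G$ that generates $\pi$. Let $U_j$ consist of two independent parts: its counterpart in the realization, and a draw from $\pi(\mathbf a_j)$. The members of $\mathbf A_j$ copy the second part. The children of $U_j$ in $\mathbf X$ read that part in place of the added edges. Keep the mechanisms of all other instruments. Then $\mathbf A$ has law $\pi$ and is independent of the exogenous variables of the realization, so the conditional law of $\mathbf X$ is the given kernel. ∎
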